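# Deviation bounds for the conditional classification likelihood: the exact price of the number of components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional classification likelihood is the contrast behind the $ICL^*$ criterion for model-based clustering. Lopez and Milhaud (2014) bounded its normalized increments for a fixed number of components, weights bounded away from zero, and likelihood ratios with finite moments. We prove a bound that holds for all numbers of components $K$ at once, allows vanishing weights, and only requires a moment of order $m>2$ on the derivatives of the log-density. The dependence on $K$ is determined up to constants. If each component has $d$ parameters, it is $\ln K$ for $m>d+2$, $(\ln K)^{3/2}$ for $m=d+2$, and $K^{(d+2-m)/(2d)}\ln K$ for $m<d+2$. We deduce iterated logarithm rates for the estimator, consistent selection among infinitely many models, and a risk bound for $ICL^*$ relative to all finite mixtures. The results apply to the usual GLM families.

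*Keywords:* Conditional classification likelihood, Deviation inequality, GLM, Model selection.

## 1. Introduction

Finite mixtures, and mixtures of generalized linear models (GLM) in particular, are a standard way to split a heterogeneous population into groups. The number of groups, or order, is rarely known, so mixtures of many orders are fitted and compared. When the goal is clustering, the comparison is often made with the ICL criterion of Biernacki, Celeux, and Govaert (2000). Baudry (2009, 2015) related ICL to a contrast, the conditional classification likelihood $L_{cc}$, which subtracts an entropy from the log-likelihood. Adding a BIC-type penalty to this contrast gives the criterion $ICL^*$.

The theory of such criteria rests on uniform control of the empirical contrast. The main inequality of Lopez and Milhaud (2014, Theorem 1) concerns the centered increments of $\ln L_{cc}$ around its population maximizer $\psi^b$, summed over $n$ observations and divided by $\|\psi-\psi^b\|$. It bounds the probability that their supremum exceeds $x$ by
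$$
4\Big\{e^{-A_3x^2/n}+e^{-A_4x/n^{1/2-\varepsilon}}\Big\}+\frac{A_5}{x^{(m-\varepsilon)/2}},\qquad x>A_6(n\ln n)^{1/2}. \tag{1}
$$
This result has three limitations. The order is fixed, and the constants produced by the proof depend on it. All weights must exceed some $\pi_->0$, because the derivative of the entropy is unbounded near zero. Finally, $m$ counts the moments of an envelope $\tilde A$ that dominates all likelihood ratios between components. Even for Gaussian components and Gaussian data, $\tilde A$ may have infinite mean (see section 4).

Other works do not lift these limitations. Baudry (2015) also uses positive weights and finitely many orders. Nguyen (2024) treats general Lipschitz contrasts over finitely many models. More is known for the ordinary likelihood. Order selection in correctly specified mixtures is studied by Keribin (2000) and Nguyen and Nguyen (2026), and without an upper bound on the order by Gassiat and van Handel (2013). Rakhlin, Panchenko, and Mukherjee (2005) obtain deviation bounds free of the order, for densities bounded above and below. These likelihood results do not cover the entropy term. To our knowledge, the true dependence of (1) on the order has not been determined.

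Our purpose is to remove the three limitations together and to find this dependence. Section 2 contains the new inequality, a matching lower bound, and convergence rates for the estimator. Section 3 draws the consequences for penalized criteria. Section 4 checks the assumptions for GLM mixtures. Auxiliary results are gathered in the appendices.

## 2. The conditional classification likelihood over all orders

### 2.1. Mixture framework

Let $Y,Y_1,Y_2,\dots$ be i.i.d. Their law need not be a mixture. Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter at most $D$ for the supremum norm $\|\cdot\|$. The components are measurable functions $f(\cdot\,;\theta)>0$, $\theta\in\Theta$. In applications they are densities or conditional densities, but no normalization is used. We write $g_\theta=\ln f(\cdot\,;\theta)$.

For $K\ge1$, let
$$
\Psi_K=\Big\{\psi=(\pi_1,\dots,\pi_K,\theta_1,\dots,\theta_K):\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \theta_i\in\Theta\Big\},
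$$
and set $f(y;\psi)=\sum_i\pi_if(y;\theta_i)$ and $\lambda_K=1+\ln K$. We equip $\Psi_K$ with the metric
$$
\rho(\psi,\psi')=\min\Big\{1,\ \max_i\max\big(\|\theta_i-\theta_i'\|,\ |\ln\pi_i-\ln\pi_i'|\big)\Big\}.
$$
Here $|\ln\pi_i-\ln\pi_i'|$ is $0$ if both weights vanish and $+\infty$ if exactly one does. If all weights of $\psi'$ are at least $\pi_-$, then
$$
\rho(\psi,\psi')\le \frac{2}{\pi_-}\|\psi-\psi'\|\qquad\text{for every }\psi\in\Psi_K. \tag{2}
$$
Indeed, either the right-hand side is at least 1, or all weights of $\psi$ exceed $\pi_-/2$ and the mean value theorem applies.

### 2.2. The contrast and its derivatives

Let $\tau_i=\pi_if(y;\theta_i)/f(y;\psi)$ be the posterior probabilities and $H(\tau)=-\sum_i\tau_i\ln\tau_i$, with $0\ln0=0$. The contrast and its means are
$$
\ell_\psi(y)=\ln L_{cc}(\psi;y)=\ln f(y;\psi)-H(\tau),\qquad Q_n(\psi)=\frac1n\sum_{j=1}^n\ell_\psi(Y_j),\qquad Q(\psi)=\mathbb E[\ell_\psi(Y)].
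$$
Fix $\theta_0\in\Theta$. Dividing every component by $f(y;\theta_0)$ subtracts the same function from every $\ell_\psi$. This changes neither increments nor maximizers, so we assume throughout that $g_{\theta_0}=0$.

For a real vector $z$ of length at most $K$, let $\Phi(z)=\sum_i\tau_iz_i$, where $\tau_i=e^{z_i}/\sum_le^{z_l}$. Then $\ell_\psi(y)=\Phi(z)$ for $z_i=\ln\pi_i+g_{\theta_i}(y)$, components of weight zero being omitted. Differentiation gives
$$
\partial_i\Phi(z)=\tau_i\,(1+z_i-\Phi(z))=\tau_i\,(1+\ln\tau_i+H(\tau)),\qquad \sum_i|\partial_i\Phi(z)|\le2\lambda_K. \tag{3}
$$
A *direction* is a family $v=(a_i,b_i)_i$ with $a_i\in[-1,1]$ and $b_i\in[-1,1]^d$. The derivative of the contrast in this direction is
$$
\dot\ell_{\psi,v}(y)=\sum_i\tau_i\,(1+\ln\tau_i+H(\tau))\,\big(a_i+b_i^T\nabla g_{\theta_i}(y)\big).
$$

### 2.3. Exponential bound, uniformly in the order

Our assumptions involve only the logarithm of a single component.

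**Assumption 1.** *The map $\theta\mapsto g_\theta(y)$ is continuously differentiable, and there is a measurable $L\ge1$ such that, for all $y,\theta,\theta'$,*
$$
\|\nabla g_\theta(y)\|_1\le L(y),\qquad \|\nabla g_\theta(y)-\nabla g_{\theta'}(y)\|_1\le L(y)^2\|\theta-\theta'\|.
$$

**Assumption 2.** *$\mathbb E[L(Y)^m]\le B<\infty$ for some $m>2$.*

In particular $|g_\theta|\le DL$, and $Q$ is finite and continuous on $\Psi_K$. Below, $C$ denotes a constant that depends only on $(d,m,D,B)$ and may change from line to line. Define
$$
\kappa_K=r_K\,\lambda_K,\qquad
r_K=\begin{cases}1&\text{if }m>d+2,\\ \lambda_K^{1/2}&\text{if }m=d+2,\\ K^{(d+2-m)/(2d)}&\text{if }2<m<d+2.\end{cases}
$$

**Theorem 1.** *Let*
$$
\Delta_n(K)=\sup_{\substack{\psi,\psi'\in\Psi_K\\ \psi\ne\psi'}}\frac{n\,\big|(Q_n-Q)(\psi)-(Q_n-Q)(\psi')\big|}{\rho(\psi,\psi')},\qquad W_n=\sup_{K\ge1}\frac{\Delta_n(K)}{\kappa_K}.
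$$
*Under Assumptions 1 and 2, there is a constant $A$, depending only on $(d,m,D,B)$, such that for all $n\ge1$ and $x>0$,*
$$
\mathbb P\Big(\max_{l\le n}W_l>x\Big)\le A\left\{\exp\Big(-\frac{x^2}{An}\Big)+\frac{n}{x^m}\right\}.
$$

The main step is to compare every mixture, within a constant factor, with a member of a small finite family. After division by this member, the contrast and its derivatives are smooth functions of four bounded sums, which can be controlled by convexity.

Several ingredients come from elsewhere. Convex hulls and contraction were applied to mixtures by Rakhlin, Panchenko, and Mukherjee (2005), and vector contraction was applied to gradients by Foster, Sekhari, and Sridharan (2018). Stromme (2023) uses coverings at the scale of the inverse Lipschitz constant to avoid exponential factors in entropic transport. The counting in Lemma B1 follows the classical argument of Kolmogorov and Tikhomirov (1961).

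*Proof.* **Step 1: reduction to a class of functions.**

Let $\mathcal F_K$ consist of all functions $\ell_\psi/\lambda_{K'}$ and $\dot\ell_{\psi,v}/\lambda_{K'}$, where $K'\le K$, $\psi\in\Psi_{K'}$ and $v$ is a direction. By (3) and $|\ell_\psi|\le DL+\ln K'$, this class has envelope $(D+4)L$. Its members depend continuously on $(\psi,v)$, so the suprema below reduce to countable ones. For a class $\mathcal F$, put
$$
Z_n(\mathcal F)=\sup_{\varphi\in\mathcal F}\Big|\sum_{j=1}^n\{\varphi(Y_j)-\mathbb E[\varphi(Y)]\}\Big|.
$$

Suppose $0<\rho(\psi,\psi')<1$. Then the same weights vanish in $\psi$ and $\psi'$. Interpolate linearly the $\theta_i$ and the finite $\ln\pi_i$, and let $\psi_t$ be the resulting parameter after normalization of the weights. Since $\nabla\Phi$ is unchanged when a constant is added to all coordinates,
$$
\ell_\psi-\ell_{\psi'}=\rho(\psi,\psi')\int_0^1\dot\ell_{\psi_t,v}\,dt
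$$
for some direction $v$. When $\rho(\psi,\psi')=1$, we use the triangle inequality instead. Together these give
$$
\Delta_n(K)\le2\lambda_KZ_n(\mathcal F_K). \tag{4}
$$

**Step 2: two sums on a dyadic shell.**

Fix $M\in\{1,2,4,\dots\}$ and condition on the sample. Let $I_M=\{j\le n:M/2<L(Y_j)\le M\}$ and $n_M=|I_M|$. With independent Rademacher signs $\varepsilon_j$, write
$$
R(\mathcal H)=\mathbb E_\varepsilon\sup_{\varphi\in\mathcal H}\Big|\sum_{j\in I_M}\varepsilon_j\varphi(Y_j)\Big|.
$$
In Steps 2 and 3, all functions are restricted to $\{L\le M\}$. Set
$$
N=(\lfloor DM\rfloor+1)^d,\qquad k=\min(K,N),\qquad h_M=k\ln(eN/k).
$$

Lemma B1 partitions $\Theta$ into cells $c$ of diameter at most $1/M$, with marked points $t_c\in c$. It assigns to each mixture with at most $K$ components one of at most $e^{6h_M}$ *profiles* $(S,w)$. Here $S$ is the set of cells carrying positive weight, and the weight carried by $c$ is at most $e^{w(c)}$. Moreover, for a constant $\gamma_d>0$,
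$$
\gamma_d\le\frac{f(\cdot\,;\psi)}{F}\le e,\qquad\text{where }F=\sum_{c\in S}e^{w(c)+g_{t_c}}. \tag{5}
$$

Fix a profile that occurs, and let $\sigma_c=e^{w(c)+g_{t_c}}/F$. These functions sum to one and depend only on the profile. Let $\psi\in\Psi_{K'}$, $K'\le K$, have this profile, and write $\lambda=\lambda_{K'}$. For a component with $\pi_i>0$ and $\theta_i\in c$, which we abbreviate as $i\in c$, set
$$
p_i=\pi_ie^{-w(c)},\qquad\delta_i=g_{\theta_i}-g_{t_c},\qquad q_i=\frac{\pi_if(\cdot\,;\theta_i)}{F}=\sigma_c\,p_i\,e^{\delta_i}.
$$
The numbers $p_i$ do not depend on $y$, and
$$
|\delta_i|\le1,\qquad\sum_{i\in c}p_i\le1,\qquad\sum_{i\in c}p_i|\ln p_i|\le\ln K'+e^{-1}\le\lambda. \tag{6}
$$
For $s_i=a_i+b_i^T\nabla g_{\theta_i}/M$, where $(a_i,b_i)_i$ is any direction, define
$$
T_0(s)=\sum_iq_is_i,\qquad T_1(s)=\frac1\lambda\sum_i(q_i\ln q_i)\,s_i.
$$
Let $\mathcal T_0$ and $\mathcal T_1$ be the classes obtained as $K'$, $\psi$ and $s$ vary, the profile being fixed.

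To bound their Rademacher averages, let $\mathcal B_c$ be the class of functions
$$
(g_\theta-g_{t_c})^l\,e^{g_\theta-g_{t_c}}\big(a+b^T\nabla g_\theta/M\big),\qquad l\in\{0,1\},\ \theta\in c,\ |a|\le1,\ \|b\|\le1.
$$
By Assumption 1, they are bounded by $2e$ and are $C$-Lipschitz in $(M(\theta-t_c),a,b)\in[-1,1]^{2d+1}$. Proposition A2(i) gives, for any fixed function $\mu$,
$$
R(\mu\mathcal B_c)\le C\Big(\sum_{j\in I_M}\mu(Y_j)^2\Big)^{1/2}. \tag{7}
$$
Now $T_0(s)=\sum_c\sigma_c\sum_{i\in c}p_ie^{\delta_i}s_i$, and
$$
T_1(s)=\sum_c\sigma_c\ln\sigma_c\sum_{i\in c}\frac{p_i}{\lambda}e^{\delta_i}s_i+\sum_c\sigma_c\sum_{i\in c}\frac{p_i\ln p_i}{\lambda}e^{\delta_i}s_i+\sum_c\sigma_c\sum_{i\in c}\frac{p_i}{\lambda}\delta_ie^{\delta_i}s_i .
$$
By (6), every inner sum lies in the absolutely convex hull of $\mathcal B_c$. Passing to this hull does not change $R$. On $[0,1]$ we have $\sigma^2\le\sigma$ and $(\sigma\ln\sigma)^2\le\sigma$. Thus (7) and the Cauchy–Schwarz inequality yield
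$$
R(\mathcal T_0)+R(\mathcal T_1)\le C\sum_{c\in S}\Big(\sum_{j\in I_M}\sigma_c(Y_j)\Big)^{1/2}\le C\sqrt{k\,n_M}. \tag{8}
$$
Since $\sum_c\sigma_c|\ln\sigma_c|\le\ln K'$, the same expansions show that $|T_0|\le2e$ and $|T_1|\le4e$.

**Step 3: back to the contrast.**

Let $U=T_0(1)$ and $V=T_1(1)$, which correspond to $a_i=1$ and $b_i=0$. Then $U=f(\cdot\,;\psi)/F\in[\gamma_d,e]$ and $\tau_i=q_i/U$. Given a direction $v$, take $s_i=(a_i+b_i^T\nabla g_{\theta_i})/M$, which has the required form because $M\ge1$. The definition of $\Phi$ and the first expression in (3) give
$$
\frac{\ell_\psi}{\lambda}=\frac{\ln F}{\lambda}+\frac VU,\qquad
\frac{\dot\ell_{\psi,v}}{M\lambda}=\frac1\lambda\,\frac{T_0(s)}U+\frac{T_1(s)}U-\frac{V\,T_0(s)}{U^2}.
$$
The scalar factors $1/\lambda\le1$ can be dropped when bounding $R$ term by term. The function $\ln F$ is fixed, and $|\ln F|\le CM$ by (5). It therefore contributes at most $CM\sqrt{n_M}$.

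The four ratios are bounded Lipschitz functions of $(U,V,T_0,T_1)$ on $[\gamma_d,e]\times[-4e,4e]^3$. By Proposition A2(ii) and (8), the part of $\mathcal F_K$ coming from one profile has Rademacher average at most $CM\sqrt{k\,n_M}$. There are at most $e^{6h_M}$ profiles, and $k\le h_M$. Proposition A2(iii) then gives
$$
R(\mathcal F_K)\le CM\sqrt{n_Mh_M}. \tag{9}
$$

**Step 4: summation over the shells.**

Let $\alpha_M=M^m\,\mathbb P(M/2<L(Y)\le M)$, so that $\sum_M\alpha_M\le2^mB$. Symmetrization, (9) and Jensen's inequality give
$$
\mathbb E[Z_n(\mathcal F_K)]\le C\sqrt n\sum_MM^{1-m/2}\sqrt{\alpha_Mh_M}.
$$
Let $M_0=K^{1/d}$. We always have $h_M\le N\le CM^d$. For $M>M_0$ we also have $h_M\le CK(1+\ln(M/M_0))$. Since $m>2$, the shells with $M>M_0$ contribute at most
$$
C\sqrt K\,M_0^{1-m/2}=CK^{(d+2-m)/(2d)}\le Cr_K
$$
to the sum. The other shells contribute at most
$$
C\sum_{M\le M_0}\alpha_M^{1/2}M^{(d+2-m)/2}\le Cr_K. \tag{10}
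$$
For $m\ne d+2$, the last inequality follows by summing a geometric series. For $m=d+2$, it follows from the Cauchy–Schwarz inequality, as there are at most $C\lambda_K$ terms. Hence $\mathbb E[Z_n(\mathcal F_K)]\le Cr_K\sqrt n$.

**Step 5: concentration.**

For each integer $t\ge0$, let $\mathcal G_t$ be the union of the classes $\mathcal F_K$ with $r_K\le2^t$. These classes increase with $K$, so Step 4 and monotone convergence give $\mathbb E[Z_n(\mathcal G_t)]\le C2^t\sqrt n$. By (4),
$$
W_l\le4\sup_{t\ge0}2^{-t}Z_l(\mathcal G_t).
$$
Let $x\ge C_1\sqrt n$, with $C_1$ so large that $2\,\mathbb E[Z_n(\mathcal G_t)]\le2^tx/8$ for all $t$. Proposition A1, applied with $u=2^tx/8$, gives
$$
\mathbb P\Big(\max_{l\le n}W_l>x\Big)\le\sum_{t\ge0}\Big\{\exp\Big(-\frac{4^tx^2}{Cn}\Big)+\frac{Cn}{2^{tm}x^m}\Big\}\le C\Big\{\exp\Big(-\frac{x^2}{Cn}\Big)+\frac n{x^m}\Big\}.
$$
For $x<C_1\sqrt n$, the claimed bound exceeds one if $A$ is large enough. □

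**Remark 1:** Assumption 1 of Lopez and Milhaud (2014) implies ours with $L=2d\tilde A$, on a convex $\Theta$ (their Taylor expansions also run along segments). By (2), their supremum is at most a constant multiple of $\kappa_KW_n/\pi_-$. For $m\ge4$ and $x\ge\sqrt n$ we have $n/x^m\le x^{-m/2}$, so Theorem 1 implies (1).

Their statement also allows $2\le m<4$, but their proof uses the $m$-th moment of an envelope of order $\tilde A^3$. When that moment is finite, Theorem 1 applies with exponent $3m$ and again implies (1). Several component families $f_1,\dots,f_r$ satisfying their assumption are covered by enlarging the parameter: take $g_{(\theta,t)}=\sum_lt_l\ln\{f_l(\cdot\,;\theta)/f_1(\cdot\,;\theta_0)\}$ with $t\in[0,1]^r$.

**Remark 2:** both terms of the bound are needed. For $\mathcal N(\theta,1)$ components with $\Theta=[0,1]$, we have $\Delta_n(1)=|\sum_j(Y_j-\mathbb E[Y])|$ and may take $L=1+|y|$. The central limit theorem forces the Gaussian term. For the other term, let $x\ge n^{1/m}$ and $p=(2x)^{-m}$. Let $Y=\pm2x$ with probability $p/2$ each, and $Y=0$ otherwise. Then $\mathbb E[L(Y)^m]\le1+2^m$, while
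$$
\mathbb P(\Delta_n(1)>x)\ge np(1-p)^{n-1}\ge\tfrac34\,n\,(2x)^{-m}.
$$

### 2.4. Optimality of the dependence on the order

Integrating Theorem 1 gives $\mathbb E[\Delta_n(K)]\le C\kappa_K\sqrt n$. This cannot be improved in any of the three regimes.

**Theorem 2.** *Write $\Gamma(K)=\liminf_{n\to\infty}n^{-1/2}\,\mathbb E[\Delta_n(K)]$.*

*(i) Suppose that Assumptions 1 and 2 hold, and that $\nabla g_\theta(Y)$ is not almost surely constant at some interior point $\theta$ of $\Theta$. Then $\inf_{K\ge2}\Gamma(K)/\lambda_K>0$.*

*(ii) For every $d\ge1$ and $m>2$, there are a binary regression family on $\Theta=[0,1]^d$ satisfying Assumption 1, and constants $B,K_0,c_0>0$, with the following property. For each $K\ge K_0$, some law of $Y$ satisfies $\mathbb E[L(Y)^m]\le B$ and $\Gamma(K)\ge c_0\kappa_K$.*

When $m>d+2$, part (i) shows that the order $\ln K$ is exact for every nondegenerate model and law.

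*Proof.* **Step 1: linearization, and proof of (i).**

Fix $\psi$ with all $\theta_i$ interior. Let $e_1$ be the first coordinate vector, $\partial_1$ the corresponding derivative, and
$$
\xi_i=\tau_i(1+\ln\tau_i+H(\tau))\,\partial_1g_{\theta_i}.
$$
Move each $\theta_i$ by $\pm\epsilon e_1$, let $\epsilon\to0$, and optimize the signs. This gives $\Delta_n(K)\ge\sum_i|\sum_j\{\xi_i(Y_j)-\mathbb E[\xi_i(Y)]\}|$. By the central limit theorem and Fatou's lemma,
$$
\Gamma(K)\ge\sqrt{2/\pi}\,\sum_i\operatorname{Var}(\xi_i(Y))^{1/2}. \tag{11}
$$
For (i), relabel the coordinates so that $\partial_1g_\theta(Y)$ has positive variance. Take all $\theta_i=\theta$, $\pi_1=1/2$, and the other weights equal. Then $\xi_1=\frac12\{1+\frac12\ln(K-1)\}\,\partial_1g_\theta$, and (11) proves the claim.

**Step 2: construction for (ii).**

In the rest of the proof, $C$ and $c_0$ are positive constants depending only on $(d,m)$. Let $\chi(v)=\exp\{-(1+\|v+e_1\|_2^2)^{1/2}\}$. An observation is $y=(z,s,t)$, with response $z\in\{0,1\}$ and covariates $s\ge0$, $t\in\mathbb R^d$. The success probability is $u_\theta(s,t)/4\le1/2$, where
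$$
u_\theta(s,t)=\chi(s(\theta-t))+(1+s)^{-d-1}.
$$
The first two derivatives of $\chi$ are bounded by $C\chi$, so Assumption 1 holds with $L=C(1+s)$. We also have $\chi(v)\le e^{1-\|v\|}$ and $\partial_1\chi(0)\ne0$.

Let $M_1$ be the largest power of two with $M_1^d\le K/4$, and assume $M_1\ge2$. For dyadic $M\le M_1$, let $\Lambda_M$ be the set of centers of the $M^d$ dyadic cubes of side $1/M$ in $\Theta$. Place a component at each point of each $\Lambda_M$, with weight proportional to $M^{-d-1}$. These unnormalized weights sum to at most 2. Split the single component of $\Lambda_1$ into $\lfloor K/2\rfloor$ equal copies. This uses at most $K$ components and, after padding with zero weights, defines $\psi\in\Psi_K$.

Choose $\alpha_M\ge0$, for $2\le M\le M_1$, with sum $1/2$. With probability $\alpha_MM^{-m}$, let $Y=(1,M,t)$ with $t$ uniform on $\Lambda_M$. Otherwise let $Y=(1,0,0)$. Then $\mathbb E[L(Y)^m]\le C$.

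**Step 3: posterior probabilities.**

For $y=(1,M,t)$ with $t\in\Lambda_M$, put
$$
X(t)=\sum_{M'}(M/M')^{d+1}\sum_{\theta\in\Lambda_{M'}}u_\theta(M,t).
$$
The component located at $t$ has posterior probability at least $\chi(0)/X(t)$. The copies together have posterior probability at least $2^{-d-1}/X(t)$. We claim that $X(t)\le C$ for at least half of the points of $\Lambda_M$.

We use the lattice bound $\sum_{\theta\in\Lambda_{M'}}e^{-r\|\theta-t\|}\le C(1+M'/r)^d$, valid for all $t\in\mathbb R^d$ and $r>0$. The constant part of $u_\theta$ contributes at most 2 to $X(t)$. The $\chi$ terms with $M'\ge M$ contribute at most $C\sum_{M'\ge M}M/M'\le C$. Call $X'(t)$ the remaining part, and let $\eta=d/(2d+2)$. By subadditivity of $x\mapsto x^\eta$,
$$
\frac1{M^d}\sum_{t\in\Lambda_M}X'(t)^\eta\le\frac C{M^d}\sum_{M'<M}\Big(\frac M{M'}\Big)^{d/2}\sum_{\theta\in\Lambda_{M'}}\sum_{t\in\Lambda_M}e^{-\eta M\|\theta-t\|}\le C\sum_{M'<M}\Big(\frac{M'}M\Big)^{d/2}\le C.
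$$
Markov's inequality proves the claim.

**Step 4: the lower bound.**

Take $t\in\Lambda_M$ with $X(t)\le C$, and let $i$ be the component at $t$. At $y=(1,M,t)$ we have $\tau_i\ge c_0$ and $|\partial_1g_{\theta_i}|\ge c_0M$. The copies force $H(\tau)\ge c_0\ln\lfloor K/2\rfloor$. Hence $|\xi_i(y)|\ge c_0M\lambda_K$ for large $K$, and this $y$ has probability $\alpha_MM^{-m-d}$.

Since $\xi_i$ vanishes at $(1,0,0)$, which has probability at least $1/2$, we have $\operatorname{Var}(\xi_i(Y))\ge\mathbb E[\xi_i(Y)^2]/2$. Summing in (11) over at least $M^d/2$ components at each scale gives
$$
\Gamma(K)\ge c_0\lambda_K\sum_{2\le M\le M_1}\alpha_M^{1/2}M^{(d+2-m)/2}.
$$
This sum has the same form as (10). Put all the mass on $M_1$ if $m<d+2$, spread it equally if $m=d+2$, and put it on $M=2$ if $m>d+2$. In each case the sum is at least $c_0r_K$. □

### 2.5. Almost sure rates for the estimator

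Let $\Psi$ be a nonempty closed subset of $\Psi_K$. Let $\hat\psi$ be any maximizer of $Q_n$ on $\Psi$ (the $ML_{cc}E$), and let $\mathcal S$ be the set of maximizers of $Q$ on $\Psi$. Part of the next result uses the growth condition
$$
\max_\Psi Q-Q(\psi)\ge\mathfrak c\,\rho(\psi,\mathcal S)^2\qquad(\psi\in\Psi), \tag{12}
$$
with $\mathfrak c>0$. By (2), it follows from Euclidean quadratic growth when the weights of the maximizers are bounded below.

**Corollary 1.** *Under Assumptions 1 and 2, $W_n=O_P(n^{1/2})$ and*
$$
\limsup_{n\to\infty}\frac{W_n}{(n\ln\ln n)^{1/2}}\le2\sqrt A\quad\text{almost surely}.
$$
*Simultaneously for all $K$ and $\Psi$, we have $\max_\Psi Q-Q(\hat\psi)\le\kappa_KW_n/n$. If (12) holds, then also*
$$
\rho(\hat\psi,\mathcal S)\le\frac{\kappa_KW_n}{\mathfrak c\,n},\qquad Q_n(\hat\psi)-\max_{\mathcal S}Q_n\le\frac{\kappa_K^2W_n^2}{4\mathfrak c\,n^2}. \tag{13}
$$

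*Proof.* The first claim is immediate from Theorem 1. For the second, apply Theorem 1 with $n=2^l$ and $x^2=2A\,2^l\ln l$. The resulting probabilities are summable because $m>2$, so the Borel–Cantelli lemma applies.

Next, use the definition of $W_n$ with the pair $(\hat\psi,\psi^b)$, and take the infimum over $\psi^b\in\mathcal S$. This gives
$$
0\le Q_n(\hat\psi)-\max_{\mathcal S}Q_n\le Q(\hat\psi)-\max_\Psi Q+\frac{\kappa_KW_n}n\,\rho(\hat\psi,\mathcal S).
$$
The risk bound follows from $\rho\le1$. Under (12), the right-hand side is at most $-\mathfrak c\rho^2+\kappa_KW_n\rho/n$ with $\rho=\rho(\hat\psi,\mathcal S)$, which gives (13). □

**Remark 3:** Corollary 1 of Lopez and Milhaud (2014) gives the almost sure rate $(\ln n/n)^{1/2}$ for $m>4$. Here it becomes $(\ln\ln n/n)^{1/2}$ for $m>2$. When $m>d+2$, the excess risk tends to zero in probability as soon as $\ln K=o(\sqrt n)$.

## 3. Penalized selection criteria with no fixed bound on the order

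### 3.1. Previous consistency results

Theorem 2 of Lopez and Milhaud (2014) concerns finitely many models, with a penalty equal to $u_n$ times the dimension. It gives weak consistency if $nu_n\to\infty$, and strong consistency if $m>4$ and $nu_n$ exceeds a multiple of $\ln n$. The proof uses $u_n\to0$ and quadratic growth, and it takes the maximizers of all optimal models to coincide.

For regular models, penalties of iterated logarithm size go back to works such as Nishii (1988) and Sin and White (1996). Nguyen (2024) shows that, for finitely many models, $\sqrt n\,u_n\to\infty$ gives weak consistency without uniqueness or growth conditions. We use the same comparison argument as these authors. Theorem 1 extends it to infinitely many mixture models, with penalties that may be only logarithmic in the order.

### 3.2. Consistency over a countable collection

Consider a countable collection of nonempty closed sets $\Psi^{(g)}\subset\Psi_{n_g}$. Let $Q_g$ and $\hat Q_g$ be the maxima of $Q$ and $Q_n$ on $\Psi^{(g)}$. Give model $g$ a complexity $\omega_g$, such that $\inf_g\omega_g/\kappa_{n_g}>0$ and $\{g:\omega_g\le T\}$ is finite for every $T$. For the collection $(\Psi_K)_{K\ge1}$, one may use the dimension $(d+1)K-1$, or the smaller quantity $\kappa_K$.

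Assume that $\sup_gQ_g$ is attained, and that exactly one model $g^*$ has the least complexity among those attaining it. For $u_n>0$, let
$$
\hat g\in\arg\max_g\,\{\hat Q_g-u_n\omega_g\}.
$$
The maximum exists because $\hat Q_g\le Dn^{-1}\sum_jL(Y_j)$ for all $g$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $u_n\to0$. There is a constant $C'$, depending on the collection and on the law of $Y$, such that the following holds.*

*(i) If $\sqrt n\,u_n\to\infty$, then $\mathbb P(\hat g=g^*)\to1$. If $u_n\ge C'(\ln\ln n/n)^{1/2}$, then almost surely $\hat g=g^*$ for large $n$.*

*(ii) Suppose also that the collection is finite, that every model with $Q_g=Q_{g^*}$ satisfies (12), and that all maximizers of $Q$ in these models have the same contrast outside a null set. Then the two conclusions hold under $nu_n\to\infty$ and $nu_n\ge C'\ln\ln n$ respectively.*

*Proof.* The parameter that puts all its weight on one component at $\theta_0$ has zero contrast. Taking it as $\psi'$ in the definition of $W_n$ gives
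$$
|Q_n(\psi)-Q(\psi)|\le\kappa_KW_n/n\qquad(K\ge1,\ \psi\in\Psi_K). \tag{14}
$$

**Step 1: suboptimal models.** By Corollary 1, $W_n/n\to0$ almost surely. So any finite set of models with $Q_g<Q_{g^*}$ is eventually beaten by $g^*$. This applies to all $g\ne g^*$ with $\omega_g\le\omega_{g^*}$. In case (ii), it applies to all suboptimal models.

**Step 2: larger models.** The ratio $(\omega_g+\omega_{g^*})/(\omega_g-\omega_{g^*})$ is bounded over the models with $\omega_g>\omega_{g^*}$. By (14), there is a constant $C''$ such that, for all of them,
$$
\hat Q_g-\hat Q_{g^*}\le(\kappa_{n_g}+\kappa_{n_{g^*}})\frac{W_n}n\le C''(\omega_g-\omega_{g^*})\frac{W_n}n .
$$
None is selected when $u_n>C''W_n/n$, and Corollary 1 proves (i).

In case (ii), $Q_n$ takes the same value at all population maximizers of the optimal models. For these models, (13) gives $\hat Q_g-\hat Q_{g^*}\le\kappa_{n_g}^2W_n^2/(4\mathfrak c\,n^2)$. Corollary 1 completes the proof. □

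**Remark 4:** the rates in (i) cannot be lowered at this level of generality. Take two one-point models with equal $Q$, different complexities, and contrasts that are not almost surely equal. Then $n(\hat Q_2-\hat Q_1)$ is a centered nondegenerate random walk. By the central limit theorem, weak consistency requires $\sqrt n\,u_n\to\infty$. By the law of the iterated logarithm, strong consistency fails when $u_n$ is a small multiple of $(\ln\ln n/n)^{1/2}$.

### 3.3. A risk bound for $ICL^*$

We now drop the assumption that a best order exists. Let $Q_K=\max_{\Psi_K}Q$ and $Q^*=\sup_KQ_K$, and let $\hat\psi_K$ maximize $Q_n$ on $\Psi_K$. Select
$$
\hat K\in\arg\max_{1\le K\le n}\{Q_n(\hat\psi_K)-\operatorname{pen}(K)\},\qquad 0\le\operatorname{pen}(K)\le\{(d+1)K-1\}\frac{\ln n}{2n}.
$$
The largest allowed penalty is that of $ICL^*$.

**Theorem 4.** *Under Assumptions 1 and 2 with $m>d+2$, for every $n$,*
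$$
Q^*-Q(\hat\psi_{\hat K})\le\frac{2(1+\ln n)\,W_n}{n}+\frac C{\sqrt n}.
$$
*In particular, the excess risk relative to all finite mixtures is $O_P(n^{-1/2}\ln n)$.*

*Proof.* Let $K=\lceil n^{d/(m+d)}\rceil\le n$. The definition of $\hat K$ and two applications of (14) give
$$
Q(\hat\psi_{\hat K})\ge Q_K-\operatorname{pen}(K)-2\lambda_nW_n/n.
$$
By Lemma C1, $Q^*-Q_K+\operatorname{pen}(K)\le C\lambda_n^m\,n^{-m/(m+d)}$. This is at most $Cn^{-1/2}$ because $m>d$. □

## 4. Application to GLM mixtures

Let $y=(z,x)$, with response $z$ and covariates $x$. The parameter $\theta$ consists of the regression coefficients $\beta$ and, where present, a dispersion $\phi$ bounded away from zero. Table 1 lists $g_\theta$, up to terms free of $\theta$, with $\eta=x^T\beta$. Differentiating twice shows that Assumption 1 holds with a constant multiple of the last column.

| Family, link | $g_\theta(y)$ | Covariates | $L(y)$ |
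|---|---|---|---|
| Normal, identity | $-\frac{(z-\eta)^2}{2\phi}-\frac12\ln\phi$ | any | $1+z^2+\lVert x\rVert^2$ |
| Binomial ($r$ trials), logit | $z\eta-r\ln(1+e^\eta)$ | any | $1+\lVert x\rVert$ |
| Poisson, log | $z\eta-e^\eta$ | bounded | $1+z$ |
| Gamma, log | $\frac{\ln(z/\phi)-\eta-ze^{-\eta}}{\phi}-\ln\Gamma(1/\phi)$ | bounded | $1+z+\lvert\ln z\rvert$ |
| Inverse Gaussian, log | $-\frac{ze^{-2\eta}-2e^{-\eta}+1/z}{2\phi}-\frac12\ln\phi$ | bounded | $1+z+1/z$ |

Table 1: Envelopes for the usual GLM families. In the fourth row, $\Gamma$ is Euler's function.

Suppose the data come from a finite mixture of the same family, with covariates that have all moments in the first two rows and are bounded in the others. Then $L(Y)$ has all moments. Theorems 1 and 4 therefore hold with $\kappa_K=1+\ln K$, on every compact convex $\Theta$. Under misspecification, one moment of order $m>d+2$ of the last column is enough.

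The likelihood ratio condition behind (1) is much more restrictive. Take standard normal data, an intercept only, and a set $\Theta$ containing $(\beta,\phi)=(0,1/2)$ and $(0,2)$. The ratio of these two densities gives $\tilde A(z)\ge\frac12e^{3z^2/4}$, so $\tilde A$ has infinite mean. Our assumptions hold in this example for every $m$.

## Conclusion

The conditional classification likelihood can be controlled over all finite mixtures at once, with no lower bound on the weights and no moment condition on likelihood ratios. The cost of the order is $\kappa_K$, and in the worst case it changes from polynomial to logarithmic at $m=d+2$. Our constants are not optimized and grow quickly with $d$. Particular families may have a lower moment threshold than $d+2$, and finding it for each row of Table 1 is a natural next question.

## Appendix A. Concentration and comparison inequalities

The first result is the Fuk–Nagaev inequality of Einmahl and Li (2008, Theorem 4 in the arXiv version), with their parameters $\eta=\delta=1$. We apply it to finite subclasses and pass to the limit.

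**Proposition A1.** *Let $\mathcal F$ be a countable class with envelope $G$, where $\mathbb E[G(Y)^m]<\infty$ and $m>2$. There is a constant $C_m$, depending only on $m$, such that for all $u>0$,*
$$
\mathbb P\Big(\max_{l\le n}Z_l(\mathcal F)>2\,\mathbb E[Z_n(\mathcal F)]+u\Big)\le\exp\Big(-\frac{u^2}{3n\,\mathbb E[G(Y)^2]}\Big)+\frac{C_m\,n\,\mathbb E[G(Y)^m]}{u^m}.
$$

**Proposition A2.** *Fix points $y_1,\dots,y_n$, and let $R(\mathcal H)=\mathbb E\sup_{\varphi\in\mathcal H}|\sum_j\varepsilon_j\varphi(y_j)|$.*

*(i) Let $u$ range over a subset of $[-1,1]^r$. If $|\varphi_u(y_j)|\le\mu_j$ and $|\varphi_u(y_j)-\varphi_{u'}(y_j)|\le\mu_j\|u-u'\|$, then $R(\{\varphi_u\})\le C_0(r\sum_j\mu_j^2)^{1/2}$, with $C_0$ universal.*

*(ii) Suppose that the vectors $\varphi_u(y_j)\in\mathbb R^r$ lie in a set on which $G$ is bounded by $b$ and is $b$-Lipschitz for the Euclidean norm. Then $R(\{G\circ\varphi_u\})\le b\sqrt n+3b\sum_{l=1}^rR(\{\varphi_{u,l}\})$.*

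*(iii) If the classes $\mathcal H_1,\dots,\mathcal H_p$ are bounded by $b$, then $R(\bigcup_l\mathcal H_l)\le\max_lR(\mathcal H_l)+b\sqrt{2n\ln p}$.*

Part (i) is Dudley's entropy bound. Part (iii) combines the bounded differences inequality with the maximal inequality for sub-Gaussian variables. For these tools, see Boucheron, Lugosi, and Massart (2013).

Part (ii) follows from the inequality of Maurer (2016),
$$
\mathbb E\sup_u\sum_j\varepsilon_jG(\varphi_u(y_j))\le\sqrt2\,b\ \mathbb E\sup_u\sum_{j,l}\varepsilon_{jl}\,\varphi_{u,l}(y_j),
$$
where the $\varepsilon_{jl}$ are independent signs. Apply it to $G$ and $-G$, and use $\sup_u|X_u|\le|X_{u_0}|+\sup_uX_u+\sup_u(-X_u)$ for a fixed $u_0$.

## Appendix B. A finite family of profiles

**Lemma B1.** *Suppose that Assumption 1 holds. Let $M,K\ge1$, $N=(\lfloor DM\rfloor+1)^d$, $k=\min(K,N)$ and $h=k\ln(eN/k)$. There is a partition of $\Theta$ into at most $N$ cells of diameter at most $1/M$, with marked points $t_c\in c$, with the following property. To each mixture $\psi$ with at most $K$ components, one can assign a pair $(S,w)$ such that:*

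*(i) $S$ is the set of cells with $\nu(c):=\sum_{\theta_i\in c}\pi_i>0$, and $w:S\to\mathbb Z$ satisfies $\nu(c)\le e^{w(c)}$;*

*(ii) inequality (5) holds on $\{L\le M\}$, with $\gamma_d$ depending only on $d$;*

*(iii) at most $e^{6h}$ different pairs occur.*

*Proof.* Let $N_0=\lfloor DM\rfloor+1$. Cover $\Theta$ by a grid of half-open cubes of side $1/M$, indexed by $c\in\{1,\dots,N_0\}^d$. The cells are the nonempty intersections with $\Theta$, and the points $t_c$ are chosen arbitrarily. For $c\in S$, define
$$
w(c)=\max_{c'\in S}\big\{\lceil\ln\nu(c')\rceil-2\|c-c'\|\big\}.
$$
Taking $c'=c$ proves (i).

Suppose $L(y)\le M$, and let $F_0=\sum_{c\in S}\nu(c)e^{g_{t_c}}$. Then $e^{-1}F_0\le f(\cdot\,;\psi)\le eF_0\le eF$. Moreover $g_{t_c}\le g_{t_{c'}}+\|c-c'\|+1$. Bounding the maximum in $e^{w(c)}$ by a sum, we obtain
$$
F\le e^2\sum_{c'\in S}\nu(c')e^{g_{t_{c'}}}\sum_{c\in S}e^{-\|c-c'\|}\le e^3\Big(\sum_{u\in\mathbb Z^d}e^{-\|u\|}\Big)f(\cdot\,;\psi).
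$$
This proves (ii).

For (iii), note that $w$ is integer valued and 2-Lipschitz. Some cell has mass at least $1/N$, so $0\ge w\ge-\ln N-2N_0\ge-3N$. Enumerate the whole grid along a path whose consecutive indices are at distance one. If $|S|=l$, list its elements $c_1,\dots,c_l$ in this order. Then $w$ is determined by the integer vector
$$
\big(w(c_1),\ w(c_2)-w(c_1),\ \dots,\ w(c_l)-w(c_{l-1})\big),
$$
whose $\ell^1$ norm is at most $5N$. The number of pairs with $|S|=l$ is therefore at most
$$
\binom Nl\,2^l\binom{5N+l}{l}\le\Big(\frac{eN}l\Big)^l\Big(\frac{12eN}l\Big)^l\le e^{5l\ln(eN/l)}.
$$
The map $l\mapsto l\ln(eN/l)$ increases on $[1,N]$. Summing over $l\le k$ gives at most $ke^{5h}\le e^{6h}$ pairs. □

## Appendix C. Merging nearby components

Merging components loses fit but saves entropy. A similar trade-off is studied for entropy-constrained quantizers by György, Linder, Chou, and Betts (2003). For $L_{cc}$, the saving offsets the loss, up to a small remainder, unless $L(y)$ is large.

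**Lemma C1.** *Under Assumptions 1 and 2, $Q^*-Q_K\le C\lambda_K^mK^{-m/d}$ for all $K\ge1$.*

*Proof.* Let $\psi$ be any finite mixture. Partition $\Theta$ into at most $K$ cells of diameter at most $\epsilon=2DK^{-1/d}$, and ignore cells of zero mass. For a cell $c$ of mass $\nu(c)$, let $p_i=\pi_i/\nu(c)$ and $\eta_c=1-\max_{i\in c}p_i$. Let $t_c$ be the parameter of a heaviest component in $c$. Let $\tilde\psi\in\Psi_K$ have weights $\nu(c)$ and parameters $t_c$.

Fix $y$, and put
$$
u=\epsilon L(y),\qquad z_c=\ln\sum_{i\in c}\pi_if(y;\theta_i),\qquad \tilde z_c=\ln\nu(c)+g_{t_c}(y).
$$
Let $P_c=\sum_{i\in c}\tau_i$, and let $H_c$ be the entropy of $(\tau_i/P_c)_{i\in c}$. The chain rule for entropy gives
$$
\ell_\psi(y)-\ell_{\tilde\psi}(y)=\Phi(z)-\Phi(\tilde z)-\sum_cP_cH_c. \tag{15}
$$
Since $|z_c-\tilde z_c|\le u$, inequality (3) shows that (15) is always at most $2\lambda_Ku$.

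Now let $\beta=1+m/d$ and $u_0=\{6e^4(1+\beta)\}^{-1}$, and suppose $\lambda_Ku\le u_0$. Then $u\le1$. The average $\sum_{i\in c}p_ie^{g_{\theta_i}-g_{t_c}}$ is at least $e^{-1}$ and lies within $2u\eta_c$ of 1. Also $\tau_i/P_c\ge e^{-2}p_i$. Hence
$$
|z_c-\tilde z_c|\le6u\eta_c,\qquad H_c\ge1-\max_{i\in c}\frac{\tau_i}{P_c}\ge e^{-2}\eta_c.
$$
On the segment between $z$ and $\tilde z$, the probability attached to coordinate $c$ is at most $e^2P_c$. Using (3) and $t\ln(1/t)\le\beta t\ln K+K^{-\beta}$, we get $|\partial_c\Phi|\le e^2(1+\beta)\lambda_KP_c+K^{-\beta}$ on this segment. Therefore
$$
\Phi(z)-\Phi(\tilde z)\le6e^2(1+\beta)\lambda_Ku\sum_cP_c\eta_c+6K^{1-\beta}\le\sum_cP_cH_c+6K^{-m/d}.
$$
Combining the two cases, we have for every $y$
$$
\ell_\psi(y)-\ell_{\tilde\psi}(y)\le6K^{-m/d}+2u_0^{1-m}\{\lambda_K\,\epsilon\,L(y)\}^m.
$$
Take expectations, and then the supremum over $\psi$. □
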